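# Incentive Design without a Safe Set: Global Convergence of the Social-Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who does not know the agents' costs can steer them by repeatedly adding the gradient of the social cost to the incentive. Vasileiou, Zhang and Zhang proved that this social-gradient method converges if the incentives are confined to a safe set, which is itself determined by the unknown costs. We show that no such set is needed. In every continuous strongly monotone game on a polytope, the unrestricted iteration reaches the social optimum from any initial incentive, provided the agents track the equilibrium. The social cost need only be convex and $C^1$, the optimum may lie on the boundary, and the updates may be noisy. For generic nonconvex costs, play converges to a stationary point. For contractive learning rules we obtain rates without timescale separation, including a linear rate at boundary optima. Finally, we construct a strictly monotone game in which the method cycles, and we give an averaged incentive law that needs only strict monotonicity.

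## I. Introduction

In incentive design, a planner uses payments to move the Nash equilibrium of a game to a socially preferred outcome. Tariffs in energy markets and tolls in road networks are typical instances. The planner usually observes what the agents do, but not their costs or constraints.

Several methods work around this lack of information. Some use local cost information to estimate hypergradients [2] or externalities [3], and others identify a parametric model of the agents online [4]. Chandak, Bistritz and Bambos [5] need no cost information. They steer gradient play in a strongly monotone game to prescribed linear constraints, which must be satisfiable in the interior of the strategy set.

The closest work is that of Vasileiou, Zhang and Zhang [1], who introduced the update $p_{k+1}=p_k+\beta_k\nabla\Phi(x_k)$ for a social cost $\Phi$. Their main result [1, Theorem 2] proves convergence for smooth strongly monotone games and strongly convex $\Phi$ with an interior minimizer. The planner must start in a sublevel set $\mathcal P_c$ of the equilibrium social cost and reject every update that leaves it. Testing membership in $\mathcal P_c$ involves the private costs. The authors ask whether knowledge of $\mathcal P_c$ can be replaced by knowledge of the strategy set, and whether strong monotonicity can be relaxed.

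The update is also related to mirror descent. For a potential game with exact responses it is dual averaging [6], [7], whose analysis relies on the potential. For mirrors without a potential, Radhakrishnan, Belkin and Uhler [8] prove linear convergence on unconstrained problems. Vyas and Bullins [9] allow constraints, but their bounds contain an error term caused by the non-potential part.

This paper answers both questions of [1].

First, the safe set can be deleted, and the planner does not need the strategy set either (Theorems 1 and 2). Theorem 2, our main result, also dispenses with strong convexity, interiority of the optimum, differentiability of the pseudo-gradient, and square-summable steps. The difficulty is that incentives can grow without bound while strategies are saturated. We control this growth with a function that measures how strongly the incentive pushes the agents away from the optimum.

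Second, for contractive learning rules, a fixed ratio between the step sizes suffices and yields convergence rates (Theorem 3).

Third, strong monotonicity cannot be weakened to strict monotonicity (Proposition 1). It can be weakened if the gradient is evaluated at the running average of play (Theorem 4).

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Given positive steps $(b_k)$, a sequence $(v_k)$ is *$b$-negligible* if, for every $T>0$,
$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{j=k}^{l-1}b_jv_j\Big\| : l\ge k,\ \sum_{j=k}^{l-1}b_j\le T\Big\}=0 .$$
This is the condition of Kushner and Clark [10]. It holds if $v_k\to0$. It holds almost surely for martingale differences of bounded variance if $\sum b_k^2<\infty$.

## II. Problem Formulation

Agent $i$ picks $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ and pays $\ell_i(x)+\langle p_i,x_i\rangle$. Write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$ and $G_0=(\nabla_{x_i}\ell_i)_i$. As in [1], an *incentivized Nash equilibrium* (INE) is a point $x^*(p)\in\mathcal X$ with
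$$\langle G_0(x^*(p))+p,\;x-x^*(p)\rangle\ge0\qquad\forall x\in\mathcal X. \tag{1}$$
Let $\Gamma(x,x')=\langle G_0(x)-G_0(x'),x-x'\rangle$.

**Assumption 1.** The map $G_0$ is continuous and strictly monotone on $\mathcal X$, that is, $\Gamma(x,x')>0$ for $x\ne x'$. The social cost $\Phi$ is $C^1$ near $\mathcal X$.

Put $D=\operatorname{diam}\mathcal X$, $C=D\max_{\mathcal X}\|G_0\|$ and $M=\max_{\mathcal X}\|\nabla\Phi\|$.

**Lemma 1.** Under Assumption 1, the INE exists and is unique for every $p\in\mathbb R^n$, and $x^*$ is uniformly continuous. Moreover:

1. $\langle p-p',x^*(p)-x^*(p')\rangle\le-\Gamma(x^*(p),x^*(p'))$;
2. $\langle p,x^*(p)-x\rangle\le C$ for all $x\in\mathcal X$;
3. if $x^*(p)\in\operatorname{int}\mathcal X$, then $p=-G_0(x^*(p))$.

The planner wants play to approach $\mathcal X^\dagger=\arg\min_{\mathcal X}\Phi$. Let $\Delta=\Phi-\min_{\mathcal X}\Phi$. When $\mathcal X^\dagger=\{x^\dagger\}$, let $p^\dagger=-G_0(x^\dagger)$.

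**Assumption 2.** At least one of the following holds.

- **(S)** $\Gamma(x,x')\ge\mu\|x-x'\|^2$ on $\mathcal X\times\mathcal X$ for some $\mu>0$.
- **(Q)** $\Phi$ is a convex polynomial of degree at most two.

Under (S), Lemma 1(1) shows that $x^*$ is $1/\mu$-Lipschitz.

We use two further notions. Adapting [7], we call $\Phi$ *coherent* if
$$\langle\nabla\Phi(x),x-z\rangle>0\qquad\forall x\in\mathcal X\setminus\mathcal X^\dagger,\ z\in\mathcal X^\dagger .$$
Convex and pseudoconvex costs are coherent.

We call $\mathcal X$ *conic at $\mathcal X^\dagger$* if each $z\in\mathcal X^\dagger$ has an open neighborhood $N_z$ such that $2x-z\in\mathcal X$ for all $x\in\mathcal X\cap N_z$. This holds for every polytope, wherever the minimizers lie, and hence for the boxes of [1]. It also holds for any $\mathcal X$ if $\mathcal X^\dagger\subset\operatorname{int}\mathcal X$.

Our analysis rests on the *windup function*
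$$W(p)=\min_{z\in\mathcal X^\dagger}\langle p,z\rangle-\min_{x\in\mathcal X}\langle p,x\rangle\ \ge0 .$$
The planner never evaluates it.

**Lemma 2.** Let Assumption 1 hold.

1. For all $p,p'$, we have $W(p')\le W(p)+C+\max_{z\in\mathcal X^\dagger}\langle p'-p,z-x^*(p')\rangle$.
2. If $\mathcal X$ is conic at $\mathcal X^\dagger$, there is $c^*>0$ with the following property. Whenever $\Delta(x^*(p))<c^*$, some $z\in\mathcal X^\dagger$ satisfies $2x^*(p)-z\in\mathcal X$, and $W(p)\le2C$.

Both lemmas are proved in the Appendix.

## III. Social-Gradient Flow from Arbitrary Incentives

We begin with observable equilibria and consider the flow of [1] on all of $\mathbb R^n$:
$$\dot p=\nabla\Phi(x^*(p)). \tag{2}$$
Its right-hand side is continuous and bounded, so solutions exist for all time.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Phi$ be coherent. Along every solution of (2), $\Phi(x^*(p(t)))$ is nonincreasing and tends to $\min_{\mathcal X}\Phi$. If $\mathcal X^\dagger=\{x^\dagger\}\subset\operatorname{int}\mathcal X$, then $p(t)\to p^\dagger$.

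We set up the proof so that it also serves in discrete time. Call a continuous $p:[0,\infty)\to\mathbb R^n$, with response $y=x^*\circ p$, an *approximate solution* if
$$\lim_{t\to\infty}\ \sup_{0\le s\le T}\Big\|p(t+s)-p(t)-\int_t^{t+s}\nabla\Phi(y)\Big\|=0\qquad\forall T>0. \tag{3}$$
We take limits of time shifts, as in the theory of asymptotic pseudotrajectories [11]. Since $p$ may be unbounded, we shift only $y$.

By (3), $p$ is uniformly continuous, and hence so is $y$. By the Arzelà–Ascoli theorem, every sequence $\tau_j\to\infty$ has a subsequence along which $y(\tau_j+\cdot)$ converges locally uniformly to some $u:[0,\infty)\to\mathcal X$. These *limit curves* are uniformly continuous and form a compact set $\Omega$. Along such a subsequence,
$$p(\tau_j+t)-p(\tau_j+s)\to\int_s^t\nabla\Phi(u). \tag{4}$$
Lemma 1(1) therefore gives
$$\Big\langle\int_s^t\nabla\Phi(u),\;u(t)-u(s)\Big\rangle\le-\Gamma(u(t),u(s)),\qquad 0\le s\le t. \tag{5}$$

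**Lemma 3.** Let Assumptions 1 and 2 hold, and let $u:[0,\infty)\to\mathcal X$ be uniformly continuous and satisfy (5). Then $\Phi\circ u$ is nonincreasing, and it is constant only if $u$ is constant.

*Proof.* Under (S), inequality (5) makes $u$ Lipschitz with constant $M/\mu$. Divide (5) by $(t-s)^2$ and let $t\downarrow s$. This gives $(\Phi\circ u)'\le-\mu\|\dot u\|^2$ almost everywhere, which proves both claims.

Under (Q), $u$ need not be differentiable, so we use finite shifts, as is classical for monotone flows [12]. Let $m_h(t)=h^{-1}\int_t^{t+h}u$. Since $\nabla\Phi$ is affine, (5) gives
$$\frac{d}{dt}\Phi(m_h(t))\le-h^{-2}\,\Gamma(u(t+h),u(t))\le0. \tag{6}$$
Letting $h\downarrow0$ shows that $\Phi\circ u$ is nonincreasing.

Now suppose $\Phi\circ u\equiv c$. By (6), the uniformly continuous function $t\mapsto\Gamma(u(t+h),u(t))$ is integrable, so it tends to zero. Strict monotonicity and compactness give $u(t+h)-u(t)\to0$ for every $h>0$. By dominated convergence, $m_h(t)-u(t)\to0$.

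Thus $\Phi\circ m_h$ is nonincreasing and tends to $c$. It is also at most $c$ by Jensen's inequality, so it equals $c$ throughout. Then (6) forces $u(t+h)=u(t)$ for all $t$ and $h$. ∎

Next define
$$A_T(u)=C+\max_{z\in\mathcal X^\dagger}\Big\langle\int_0^T\nabla\Phi(u),\;z-u(T)\Big\rangle .$$
If $y(\tau_j+\cdot)\to u$, then Lemma 2(1) and (4) give
$$\limsup_{j}\,\big[W(p(\tau_j+T))-W(p(\tau_j))\big]\le A_T(u). \tag{7}$$
If $\Phi$ is coherent and $\varepsilon>0$, then $\langle\nabla\Phi(x),x-z\rangle$ has a positive lower bound on the compact set $\{x\in\mathcal X:\Delta(x)\ge\varepsilon\}\times\mathcal X^\dagger$. So there is $T_\varepsilon>0$ such that
$$A_{T_\varepsilon}(u)\le-2\quad\text{for every constant curve $u$ with }\Delta(u)\ge\varepsilon. \tag{8}$$

*Proof of Theorem 1.* Here $y$ itself satisfies (5), so $\Delta(y(t))$ decreases to some $\varepsilon\ge0$. By Lemma 3, every limit curve is constant, with $\Delta(u)=\varepsilon$. If $\varepsilon>0$, then (7) and (8) give $W(p(t+T_\varepsilon))\le W(p(t))-1$ for all large $t$. This contradicts $W\ge0$. The last claim follows from Lemma 1(3). ∎

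## IV. Incentive Adaptation without a Safe Set

We now let the agents learn while the planner adapts. The iteration is that of [1], with the indicator of $\mathcal P_c$ removed and disturbances added:
$$x_{k+1}=x_k+a_k\big(f(x_k,p_k)+\zeta_k-x_k\big), \tag{9a}$$
$$p_{k+1}=p_k+\beta_k\big(\nabla\Phi(x_k)+\xi_k\big). \tag{9b}$$
Throughout, $x_k\in\mathcal X$ and $t_k=\sum_{j<k}\beta_j$.

**Assumption 3.** The rule $f:\mathcal X\times\mathbb R^n\to\mathcal X$ satisfies
$$\|f(x,p)-f(x',p')\|\le L_f\|x-x'\|+\omega(\|p-p'\|),$$
with $\omega$ nondecreasing and $\omega(0+)=0$. There is a function $\phi$, with $\phi(t)\to0$ as $t\to\infty$, such that the solutions of $\dot x=f(x,p)-x$ obey $\|x(t)-x^*(p)\|\le\phi(t)$ for all $x(0)\in\mathcal X$ and all $p$.

**Assumption 4.** The steps satisfy $a_k\in(0,1]$, $a_k\to0$, $0<\beta_k=o(a_k)$ and $t_k\to\infty$. The sequence $(\zeta_k)$ is $a$-negligible, and $(\xi_k)$ is $\beta$-negligible.

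Assumption 3 concerns all incentives, whereas its counterpart in [1] concerns only $\mathcal P_c$. Section VI verifies it for the three learning rules used in [1], and Corollary 1 removes the uniformity over unbounded sets.

Call $x\in\mathcal X$ *face-critical* if $\langle\nabla\Phi(x),v\rangle=0$ whenever $x\pm v\in\mathcal X$.

**Theorem 2.** Let Assumptions 1–4 hold. From every $(x_0,p_0)\in\mathcal X\times\mathbb R^n$, iteration (9) satisfies
$$\|x_k-x^*(p_k)\|\to0, \tag{10}$$
and the following hold.

- **(a)** If $\Phi$ is coherent and $\mathcal X$ is conic at $\mathcal X^\dagger$, then $\operatorname{dist}(x_k,\mathcal X^\dagger)\to0$. If also $\mathcal X^\dagger=\{x^\dagger\}\subset\operatorname{int}\mathcal X$, then $(x_k,p_k)\to(x^\dagger,p^\dagger)$.
- **(b)** If $\mathcal X$ is a polytope with finitely many face-critical points, then $x_k$ converges to a stationary point $\bar x$, meaning that $\langle\nabla\Phi(\bar x),x-\bar x\rangle\ge0$ for all $x\in\mathcal X$.

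Under Assumptions 1 and 2, conclusions (a) and (b) hold for any sequence obeying (9b) and (10), provided that $\beta_k\to0$, $t_k\to\infty$ and $(\xi_k)$ is $\beta$-negligible.

**Remark.** The finiteness condition in (b) is generic. If $\Phi$ is $C^2$, it holds for $\Phi+\langle b,\cdot\rangle$ for almost every $b$, by Sard's theorem applied to the gradient along each face. Stationarity cannot be improved upon, because for any stationary $\bar x$ the sequence $x_k=\bar x$, $p_k=-G_0(\bar x)+t_k\nabla\Phi(\bar x)$ satisfies (9b) and (10).

Three lemmas lead to the theorem. Lemma 4 is the usual tracking estimate [1], [13], and is proved in the Appendix. Lemmas 5 and 6 establish (a) and (b) for approximate solutions.

**Lemma 4.** Let (9a) and Assumptions 1, 3 and 4 hold. Suppose that for each $\sigma>0$,
$$\lim_{k\to\infty}\ \sup\Big\{\|p_l-p_k\|: l\ge k,\ \sum_{j=k}^{l-1}a_j\le\sigma\Big\}=0 .$$
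Then (10) holds.

**Lemma 5.** Let Assumptions 1 and 2 hold, let $\Phi$ be coherent, and let $\mathcal X$ be conic at $\mathcal X^\dagger$. Then $\Delta(y(t))\to0$ along every approximate solution.

*Proof.* Fix $\varepsilon\in(0,c^*)$ and let $T=T_\varepsilon$. Define
$$\Lambda(t)=\int_0^\infty e^{-s}\Delta(y(t+s))\,ds,\qquad B(u)=\int_0^\infty e^{-s}\big[\Phi(u(s))-\Phi(u(s+T))\big]ds .$$

*Step 1: descent of the cost pays for windup.* The functionals $A_T$ and $B$ are continuous on $\Omega$. By Lemma 3, $B\ge0$, with equality only at constant curves. By (8), $B$ is therefore positive on the compact set
$$\{u\in\Omega:\Delta(u(T))\ge\varepsilon,\ A_T(u)\ge-1\}.$$
Hence there is $K>2C/\varepsilon$ such that
$$A_T(u)-KB(u)<-1\quad\text{for all }u\in\Omega\text{ with }\Delta(u(T))\ge\varepsilon. \tag{11}$$

*Step 2: a Lyapunov inequality.* Let $U(t)=W(p(t))+K\Lambda(t)$. We claim that for all large $t$,
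$$U(t+T)\le\max\{U(t)-1,\;2K\varepsilon\}. \tag{12}$$
Suppose (12) fails at times $\tau_j\to\infty$. We may assume $y(\tau_j+\cdot)\to u$.

If $\Delta(u(T))\ge\varepsilon$, then (7) and (11) give
$$\limsup_j\,[U(\tau_j+T)-U(\tau_j)]\le A_T(u)-KB(u)<-1,$$
a contradiction.

If $\Delta(u(T))<\varepsilon$, then Lemma 2(2) gives $W(p(\tau_j+T))\le2C<K\varepsilon$ for large $j$. Since $\Phi\circ u$ is nonincreasing, $\lim_j\Lambda(\tau_j+T)\le\Delta(u(T))<\varepsilon$. So $U(\tau_j+T)<2K\varepsilon$ for large $j$, again a contradiction.

*Step 3: conclusion.* The function $U$ is bounded on bounded intervals. Iterating (12) thus gives $U(t)\le2K\varepsilon$ for all large $t$, and so $\limsup\Lambda\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\Lambda(t)\to0$. Every limit curve then has $\Delta\circ u\equiv0$, which proves the lemma. ∎

**Lemma 6.** Let Assumptions 1 and 2 hold, and let $\mathcal X$ be a polytope whose set $Z$ of face-critical points is finite. Then $y(t)$ converges to a stationary point along every approximate solution.

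*Proof.* *Step 1: constant limit curves lie in $Z$.* Let $u\equiv\bar x$ be a limit curve, and let $\bar x\pm v\in\mathcal X$. The constraints active at $\bar x$ have normals orthogonal to $v$, and the others are slack at $\bar x\pm v/2$. Hence $x\pm v/2\in\mathcal X$ for all $x\in\mathcal X$ near $\bar x$.

By Lemma 1(2), $|\langle p,v\rangle|\le2C$ whenever $x^*(p)$ is near $\bar x$. Now (4) gives $T|\langle\nabla\Phi(\bar x),v\rangle|\le4C$ for every $T>0$, so $\bar x\in Z$.

*Step 2: $\Phi(y(t))$ converges.* Otherwise, choose $c<c'$ strictly between its lower and upper limits, with $c\notin\Phi(Z)$. There are intervals $[\tau_j,\tau_j']$, with $\tau_j\to\infty$, on which $\Phi\circ y$ starts at $c$, stays at least $c$, and ends at $c'$. We may assume $y(\tau_j+\cdot)\to u$.

Since $\Phi\circ u$ is nonincreasing, $\tau_j'-\tau_j\to\infty$. It follows that $\Phi\circ u\equiv c$. Lemma 3 and Step 1 give $c\in\Phi(Z)$, a contradiction.

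*Step 3: the limit.* By Step 2 and Lemma 3, all limit curves are constant. The set of limit points of $y$ is connected and lies in $Z$, so it is a single point $\bar x$. By (3), $p(t)/t\to\nabla\Phi(\bar x)$. Dividing $\langle p(t),y(t)-x\rangle\le C$ by $t$ and passing to the limit proves stationarity. ∎

*Proof of Theorem 2.* If $\sum_{j=k}^{l-1}a_j\le\sigma$, then
$$\sum_{j=k}^{l-1}\beta_j\le\sigma\sup_{j\ge k}\beta_j/a_j\to0 .$$
Since $\nabla\Phi$ is bounded on $\mathcal X$ and $(\xi_k)$ is $\beta$-negligible, Lemma 4 applies and gives (10).

The rest uses only the hypotheses in the last sentence of the theorem. Let $p(t)$ interpolate the points $(t_k,p_k)$ linearly. Negligibility gives $\beta_k\xi_k\to0$, so $p_{k+1}-p_k\to0$. By (10) and uniform continuity,
$$\sup_{t\in[t_k,t_{k+1}]}\|\nabla\Phi(y(t))-\nabla\Phi(x_k)\|\to0 .$$
Together with the negligibility of $(\xi_k)$, this proves (3). Lemmas 5 and 6, (10) and Lemma 1(3) now give (a) and (b). ∎

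If the agents' convergence is not uniform over large incentives, the planner can use expanding truncations [14]. These require no information about the game either.

**Corollary 1.** Let Assumptions 1 and 4 and condition (S) hold, with $\zeta_k=\xi_k=0$. Let $\Phi$ be strongly convex with Lipschitz gradient and $x^\dagger\in\operatorname{int}\mathcal X$. Suppose Assumption 3 holds on each bounded set of incentives, with $L_f,\omega,\phi$ depending on the set. Reset $p_{k+1}$ to $p_0$ whenever (9b) would give $\|p_{k+1}-p_0\|>1+j$, where $j$ is the number of earlier resets. Then finitely many resets occur, and $(x_k,p_k)\to(x^\dagger,p^\dagger)$ from every initial condition.

The proof is in the Appendix.

We turn to rates. Suppose that, for some norm with $\|v\|\le\|v\|_\circ\le\kappa\|v\|$ and some $\lambda_k\in(0,1]$, the agents satisfy
$$\|x_{k+1}-x^*(p_k)\|_\circ\le(1-\lambda_k)\|x_k-x^*(p_k)\|_\circ . \tag{13}$$
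This replaces (9a) and Assumptions 3 and 4.

**Theorem 3.** Let Assumption 1, (S) and (13) hold. Let $G_0$ be $L_G$-Lipschitz, and let $\Phi$ be convex with $L$-Lipschitz gradient, where $L>0$. Run (9b) from any $p_0$ with $\xi_k=0$, $0<\beta_k\le\mu\lambda_k/(4\kappa L)$ and $t_k\to\infty$. Then
$$V_k=\Delta(x^*(p_k))+\frac{L}{2\kappa}\|x_k-x^*(p_k)\|_\circ^2$$
is nonincreasing, and:

1. $V_k=O(\log t_k/t_k)$ for every compact convex $\mathcal X$;
2. $V_k=O(1/t_k)$ if $\mathcal X$ is conic at $\mathcal X^\dagger$;
3. $V_k=O(e^{-ct_k})$ for some $c>0$ if, in addition, $\Phi$ is strongly convex.

*Proof.* Write $y_k=x^*(p_k)$, $d_k=\|y_{k+1}-y_k\|$ and $e_k=\|x_k-y_k\|_\circ$.

*Step 1: descent.* Lemma 1(1) gives $\beta_k\langle\nabla\Phi(x_k),y_{k+1}-y_k\rangle\le-\mu d_k^2$, the constrained form of an inequality used in [8]. By smoothness and Young's inequality,
$$\begin{aligned}\Phi(y_{k+1})-\Phi(y_k)&\le-\frac{\mu}{\beta_k}d_k^2+Le_kd_k+\frac L2d_k^2\\&\le-\Big(\frac{3\mu}{4\beta_k}-\frac L2\Big)d_k^2+\frac{L^2\beta_k}{\mu}e_k^2 .\end{aligned}$$
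By (13), $e_{k+1}\le(1-\lambda_k)e_k+\kappa d_k$, so
$$e_{k+1}^2\le(1-\lambda_k)e_k^2+\kappa^2d_k^2/\lambda_k .$$
The step bound gives $\frac L2\le\frac{L\kappa}{2\lambda_k}\le\frac{\mu}{8\beta_k}$ and $\frac{L\lambda_k}{2\kappa}\ge\frac{2L^2\beta_k}{\mu}$. Combining these estimates,
$$r_k:=\frac{V_k-V_{k+1}}{\beta_k}\ge\frac{\mu}{2\beta_k^2}d_k^2+\frac{L^2}{\mu}e_k^2 . \tag{14}$$
In particular, $e_k^2\le\mu r_k/L^2$ and $\kappa^2d_k^2\le\mu r_k/(8L^2)$. For $z\in\mathcal X^\dagger$, convexity and smoothness then give
$$\begin{aligned}\langle\nabla\Phi(x_k),y_{k+1}-z\rangle&\ge\Delta(y_{k+1})-\tfrac L2\|y_{k+1}-x_k\|^2\\&\ge V_{k+1}-2L(e_k^2+\kappa^2d_k^2)\ \ge\ V_{k+1}-C_1r_k,\end{aligned}$$
where $C_1=3\mu/L$.

*Step 2: windup.* Let $\nu_k=p_k+G_0(y_k)$ and $w_k=W(\nu_k)$. By (1), $y_k$ minimizes $\langle\nu_k,\cdot\rangle$ on $\mathcal X$. Hence $w_k=\min_{z\in\mathcal X^\dagger}\langle\nu_k,z-y_k\rangle$. If $z_k$ attains this minimum, then
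$$w_{k+1}\le\langle\nu_{k+1},z_k-y_{k+1}\rangle\le w_k+\langle\nu_{k+1}-\nu_k,z_k-y_{k+1}\rangle .$$
With $C_2=L_G\sqrt{2/\mu}$, Step 1 turns this into
$$w_{k+1}-w_k\le\beta_k\big(-V_{k+1}+C_1r_k+C_2\sqrt{r_k}\,\|y_{k+1}-z_k\|\big). \tag{15}$$

*Step 3: rates.* Let $E_k=w_k+(C_1+1+t_k)V_k$. By (15),
$$E_{k+1}-E_k\le\beta_k\big(C_2D\sqrt{r_k}-(1+t_k)r_k\big)\le\frac{C_2^2D^2\beta_k}{4(1+t_k)} .$$
The steps are bounded, so $E_k=O(\log t_k)$. This proves claim 1.

Now let $\mathcal X$ be conic at $\mathcal X^\dagger$. By claim 1 and Lemma 2(2), for each large $k$ there is $z\in\mathcal X^\dagger$ with $2y_k-z\in\mathcal X$. Testing (1) at this point gives $w_k=0$. For large $k$, (15) therefore becomes
$$V_{k+1}\le C_1r_k+C_2\sqrt{r_k}\,\|y_{k+1}-z_k\|. \tag{16}$$
We may assume that $V_k$ never vanishes. Since $V_k\le V_0$ and $\|y_{k+1}-z_k\|\le D$, (16) gives $r_k\ge c_1V_{k+1}^2$ for some $c_1>0$. Thus
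$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{c_1\beta_k}{1+c_1\beta_kV_0},$$
and summation proves claim 2.

If $\Phi$ is $\mu_\Phi$-strongly convex, then $\|y_{k+1}-z_k\|^2\le2V_{k+1}/\mu_\Phi$. Now (16) gives $r_k\ge c_2V_{k+1}$ for some $c_2>0$, that is, $V_{k+1}\le V_k/(1+c_2\beta_k)$. This proves claim 3. ∎

**Remark.** If $x_k\to x^\dagger$ and $\nabla\Phi(x^\dagger)\ne0$, the incentives in (9b) grow like $t_k\nabla\Phi(x^\dagger)$. On a box this can be avoided in Theorem 3 by clipping each coordinate of $p_{k+1}$ to $[-R,R]$, for any $R>\max_{\mathcal X}\|G_0\|_\infty$. Clipping preserves the sign of each coordinate of $\nu_{k+1}$ and does not increase its modulus. It therefore leaves $y_{k+1}$ unchanged and does not increase $w_{k+1}$, so the same rates hold.

## V. Incentive Adaptation in Strictly Monotone Games

By case (Q), strict monotonicity suffices for quadratic social costs. It does not suffice for cubic ones.

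**Proposition 1.** There is a four-player polynomial game on a box, with strictly monotone $G_0$, and a strongly convex cubic $\Phi$ with interior minimizer, such that (2) has nonconstant periodic orbits arbitrarily close to $p^\dagger$.

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, write $x=(z_1,z_2)$, and let $\mathcal X=[-\frac1{25},\frac1{25}]^4$. Define
$$G_0(x)=\big((4|z_1|^2+\mathrm i)z_1,\ (1+\tfrac{\mathrm i}2)z_2-2z_1^2\big),$$
$$\Phi(x)=\tfrac12\|x\|^2+2\operatorname{Im}(\bar z_1^{\,2}z_2).$$
Each $\ell_i$ is obtained by integrating the $i$-th real component of $G_0$ in $x_i$.

For $v=(v_1,v_2)$, differentiation gives
$$\langle \mathrm DG_0(x)v,v\rangle=|v_2-2z_1v_1|^2+8\big(\operatorname{Re}(\bar z_1v_1)\big)^2 .$$
Suppose this vanishes at every point of a segment with direction $v$. Then $\operatorname{Re}(\bar z_1v_1)+s|v_1|^2=0$ for an interval of $s$. So $v_1=0$, and then $v_2=0$. Hence $G_0$ is strictly monotone.

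On $\mathcal X$ we have
$$\langle\nabla^2\Phi(x)v,v\rangle\ge(1-4|z_1|-4|z_2|)\|v\|^2\ge\tfrac12\|v\|^2 .$$
Moreover $\nabla\Phi(x)=(z_1-4\mathrm i\bar z_1z_2,\ z_2+2\mathrm iz_1^2)$, so $x^\dagger=p^\dagger=0$.

For $0<r<\frac1{25}$, let $y(t)=(z_1,z_2)=(re^{\mathrm it},r^2e^{2\mathrm it})$ and
$$p(t)=-G_0(y(t))=\big(-(4r^2+\mathrm i)z_1,\ (1-\tfrac{\mathrm i}2)z_2\big).$$
Then $x^*(p(t))=y(t)$, and
$$\dot p(t)=\big((1-4\mathrm ir^2)z_1,\ (1+2\mathrm i)z_2\big)=\nabla\Phi(y(t)).\qquad∎$$

The failure persists in discrete time. Let $\beta_k\to0$ and $t_k\to\infty$, and put $p_k=p(t_k)$. The map $\nabla\Phi$ is a diffeomorphism from $\operatorname{int}\mathcal X$ onto an open set, so for large $k$ we may define
$$x_k=(\nabla\Phi)^{-1}\big((p_{k+1}-p_k)/\beta_k\big).$$
This sequence satisfies (9b) with $\xi_k=0$, and it satisfies (10), but it does not converge.

To restore convergence, we exchange the order of averaging and differentiation:
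$$\bar x_k=\frac1{t_k}\sum_{j<k}\beta_jx_j,\qquad p_k=p_0+t_k\nabla\Phi(\bar x_k),\qquad k\ge1. \tag{17}$$
For quadratic $\Phi$, this coincides with the noiseless law (9b). Like (9b), it uses neither the costs nor the strategy sets of the agents.

**Theorem 4.** Let Assumptions 1, 3 and 4 hold. Let $\Phi$ be $C^2$ with $\nabla^2\Phi\succ0$ on $\mathcal X$, and let $\mathcal X$ be conic at $\{x^\dagger\}$. Then (9a) and (17) give $x_k\to x^\dagger$ from every initial condition. If $x^\dagger\in\operatorname{int}\mathcal X$, then also $p_k\to p^\dagger$.

*Proof.* Since $t_{k+1}(\bar x_{k+1}-\bar x_k)=\beta_k(x_k-\bar x_k)$, we have
$$p_{k+1}-p_k=\beta_k\big[\nabla\Phi(\bar x_k)+H_k(x_k-\bar x_k)\big], \tag{18}$$
where $H_k$ is the mean of $\nabla^2\Phi$ over the segment $[\bar x_k,\bar x_{k+1}]$. The bracket is bounded, so Lemma 4 gives (10).

The averages follow an inexact Frank–Wolfe iteration [15]; see [16] for the link between that method and mirror descent. Indeed, Lemma 1(2) gives
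$$\langle\nabla\Phi(\bar x_k),x^*(p_k)-x^\dagger\rangle\le(C+D\|p_0\|)/t_k .$$
By convexity and (10), $\langle\nabla\Phi(\bar x_k),x_k-\bar x_k\rangle\le-\Delta(\bar x_k)+o(1)$. Taylor's formula then yields
$$\begin{aligned}t_{k+1}\Delta(\bar x_{k+1})&\le t_{k+1}\Delta(\bar x_k)+\beta_k\langle\nabla\Phi(\bar x_k),x_k-\bar x_k\rangle+O(\beta_k^2/t_{k+1})\\&\le t_k\Delta(\bar x_k)+o(\beta_k).\end{aligned}$$
Summing gives $\Delta(\bar x_k)\to0$. Thus $\bar x_k\to x^\dagger$ and $H_k\to\nabla^2\Phi(x^\dagger)$.

Let $\Psi$ be the second-order Taylor polynomial of $\Phi$ at $x^\dagger$. It is strongly convex and $\nabla\Psi(x^\dagger)=\nabla\Phi(x^\dagger)$, so $x^\dagger$ is its unique minimizer on $\mathcal X$. Equation (18) now reads
$$p_{k+1}=p_k+\beta_k\big(\nabla\Psi(x_k)+o(1)\big).$$
This is (9b) for the quadratic cost $\Psi$. The last sentence of Theorem 2, in case (Q), completes the proof. ∎

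**Remark.** Mere monotonicity is not enough for any law based on affine incentives. Take $G_0=0$ on $[-1,1]$ and $\Phi(x)=x^2$. For every $p$, one of the endpoints is an INE. An agent can therefore play an equilibrium in every round and never approach $x^\dagger=0$.

## VI. Examples

We check our hypotheses for the learning rules of [1]. Suppose that $f$ is Lipschitz and that, for some $\rho<1$,
$$\|f(x,p)-x^*(p)\|_\circ\le\rho\|x-x^*(p)\|_\circ\qquad\forall (x,p)\in\mathcal X\times\mathbb R^n. \tag{19}$$
Variation of constants and Grönwall's inequality give Assumption 3 with $\phi(t)=\kappa De^{-(1-\rho)t}$. The noiseless update (9a) satisfies (13) with $\lambda_k=(1-\rho)a_k$.

### A. Equilibrium and Projected-Gradient Play

Let (S) hold with $G_0$ Lipschitz, as in both games studied in [1]. The rule $f(x,p)=x^*(p)$ satisfies (19) with $\rho=0$. The rule
$$f(x,p)=\Pi_{\mathcal X}\big(x-\eta(G_0(x)+p)\big),\qquad 0<\eta<2\mu/L_G^2,$$
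satisfies it with $\rho^2=1-2\eta\mu+\eta^2L_G^2$.

### B. Best Responses in the Aggregative Game

Here $\mathcal X$ is a box and $G_0(x)=\operatorname{Diag}(q)x+\alpha\mathsf Ax$, with $\mathsf A$ row-stochastic and zero on the diagonal. The condition in [1] is
$$0<\alpha<\min_iq_i\big/\big\|\tfrac12(\mathsf A+\mathsf A^\top)\big\| .$$
It implies $\alpha<\min_iq_i$, because $\mathbf 1^\top\mathsf A\mathbf 1=n$. The constrained best response
$$f(x,p)=\Pi_{\mathcal X}\big(-\operatorname{Diag}(q)^{-1}(p+\alpha\mathsf Ax)\big)$$
thus satisfies (19) with $\|\cdot\|_\circ=\sqrt n\|\cdot\|_\infty$ and $\rho=\alpha/\min_iq_i$.

For each of these rules on a box, and each strongly convex $\Phi$ with Lipschitz gradient, Theorem 3 gives linear convergence from every incentive with $a_k\equiv1$ and a small constant $\beta_k$.

## VII. Concluding Remarks

The social-gradient method needs no safe set. It finds the constrained social optimum without knowing the agents' costs or constraints. Its reach depends on the degree of monotonicity: the original law works in strongly monotone games, the averaged law works in strictly monotone games, and no affine law works in all monotone games.

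Two questions remain. We do not know whether Theorem 2(a) holds at curved boundary optima under arbitrary vanishing tracking errors, although Theorems 1 and 3 cover such optima for exact and contractive agents. We also do not know whether the logarithm in Theorem 3 is necessary.

## Appendix: Proofs of Supporting Results

### A. Proof of Lemma 1

A variational inequality with a continuous map on a nonempty compact convex set has a solution [17, Corollary 2.2.5]. Write (1) for $p$ and for $p'$, test each at the other solution, and add. This gives claim 1, a standard inequality (compare [5, Lemma 4]). Taking $p=p'$ gives uniqueness.

Claim 1 implies $\Gamma(x^*(p),x^*(p'))\le D\|p-p'\|$. For each $\varepsilon>0$, $\Gamma$ has a positive lower bound on the compact set of pairs with $\|x-x'\|\ge\varepsilon$. Hence $x^*$ is uniformly continuous.

By (1), $\langle p,x^*(p)-x\rangle\le\langle G_0(x^*(p)),x-x^*(p)\rangle\le C$, which is claim 2. At an interior point, (1) can be tested in every direction, which gives claim 3. ∎

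### B. Proof of Lemma 2

Lemma 1(2) gives
$$W(p')\le\langle p',z-x^*(p')\rangle+C\qquad\forall z\in\mathcal X^\dagger. \tag{20}$$
If $z$ minimizes $\langle p,\cdot\rangle$ on $\mathcal X^\dagger$, then $\langle p,z-x^*(p')\rangle\le W(p)$. Claim 1 follows.

The set $\mathcal X\setminus\bigcup_{z\in\mathcal X^\dagger}N_z$ is compact and misses $\mathcal X^\dagger$, so $\Delta\ge c^*$ on it for some $c^*>0$. If $\Delta(x^*(p))<c^*$, then $x^*(p)\in N_z$ for some $z$, and so $2x^*(p)-z\in\mathcal X$. Lemma 1(2) at this point gives $\langle p,z-x^*(p)\rangle\le C$. By (20), $W(p)\le2C$. ∎

### C. Proof of Lemma 4

Let $s_k=\sum_{j<k}a_j$, which tends to infinity. Given $\varepsilon>0$, choose $\sigma>0$ with $\phi\le\varepsilon$ on $[\sigma,\infty)$. For large $l$, choose $k$ with $\sigma\le s_l-s_k\le\sigma+1$. Then $k\to\infty$ as $l\to\infty$.

Let $\chi$ solve $\dot\chi=f(\chi,p_k)-\chi$ with $\chi(s_k)=x_k$. It stays in $\mathcal X$ and has speed at most $D$. For $k\le j\le l$,
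$$\|x_j-\chi(s_j)\|\le\delta+(L_f+1)\sum_{i=k}^{j-1}a_i\|x_i-\chi(s_i)\|,$$
where
$$\delta=(\sigma+1)\Big[(L_f+1)D\sup_{i\ge k}a_i+\omega\big(\max_{k\le i\le l}\|p_i-p_k\|\big)\Big]+\max_{k\le j\le l}\Big\|\sum_{i=k}^{j-1}a_i\zeta_i\Big\| .$$
The discrete Grönwall inequality gives
$$\|x_l-x^*(p_l)\|\le\delta e^{(L_f+1)(\sigma+1)}+\varepsilon+\|x^*(p_k)-x^*(p_l)\|. \tag{21}$$
The first and last terms tend to zero as $l\to\infty$, and $\varepsilon$ was arbitrary. ∎

### D. Proof of Corollary 1

Let $L$ be the Lipschitz constant of $\nabla\Phi$. The vector field in (2) is then $L/\mu$-Lipschitz. Fix $0<c<\min_{\partial\mathcal X}\Delta$. By Lemma 1(3), the set
$$\mathcal K=\{p_0\}\cup\{p:\Delta(x^*(p))\le c\}$$
is compact. By Theorem 1 and Dini's theorem, there is $T>0$ such that every solution of (2) starting in $\mathcal K$ has $\Delta(x^*(p(T)))\le c/2$. Let $\mathcal B$ be a ball containing all points within $M(T+1)$ of $\mathcal K$.

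Suppose there are infinitely many resets. Fix $\varepsilon\in(0,1)$, and take $\sigma$ as in the proof of Lemma 4 for incentives in $\mathcal B$. Consider a reset $p_m=p_0$ with $m$ so large that updates landing in $\mathcal B$ trigger no reset and $\beta_k\le\varepsilon a_k/(\sigma+1)$ for all $k\ge m$.

If $m$ is large enough, (21) gives $\|x_l-x^*(p_l)\|\le2\varepsilon$ whenever $s_l-s_m\ge\sigma$ and $p_m,\dots,p_l\in\mathcal B$. The steps $l\ge m$ with $s_l-s_m<\sigma$ have total $\beta$-length at most $\varepsilon$.

Let $p(t)$ be the linear interpolation of the iterates after the reset. On any window of length $T$ before they leave $\mathcal B$, the norm in (3) is at most
$$L\varepsilon\,(D+2T+MT/\mu).$$
By Grönwall's inequality, $p(t)$ stays within $O(\varepsilon)$ of the solution of (2) with the same starting point. The constant does not depend on $m$ or on the window.

Take $\varepsilon$ small. A window that starts in $\mathcal K$ stays in $\mathcal B$, because the speed is at most $M$. It ends in $\mathcal K$, by the choice of $T$ and the Lipschitz continuity of $\Delta\circ x^*$. By induction on the windows $[t_m+jT,t_m+(j+1)T]$, the iterates never leave $\mathcal B$. No further reset occurs, which is a contradiction.

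So there are finitely many resets. After the last one, $(p_k)$ is bounded and obeys (9b). The proof of Lemma 4 gives (10), and the last sentence of Theorem 2 gives convergence. ∎
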